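\documentclass{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tern}{\mathsf{Tern}}

\title{Memoryless Equilibria with Bounded Coefficients in Radical Extensions:\\ NEXP-Complete Given the Generators, Undecidable Without Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajasekaran, Raskin and Vardi study whether a concurrent reachability game has a memoryless equilibrium whose probabilities lie in a radical extension of $\QQ$ and have $\ell$-bit coefficients. They prove NP-completeness when a basis of the field is part of the input. They leave open the cases in which only generators are given, or the generators must be guessed. We settle both cases for every fixed $\ell\ge3$, with coefficients taken in the standard basis of simplified radicals. Given the generators, Nash realizability is NEXP-complete, even for two-player constant-sum stopping games and square roots of primes. Without the generators it is undecidable, even for two players. Neither result needs payoff constraints. With payoff constraints, both hold for $\varepsilon$-equilibria, for every fixed rational $\varepsilon\in(0,1)$. In contrast, if a real memoryless profile meets the $\varepsilon$-equilibrium condition and the constraints with slack, then polynomially many square roots as generators, and coefficients in $\{-1,0,1\}$, suffice.
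\end{abstract}

\section{Introduction}\label{sec:intro}

Equilibria describe the stable behaviors of a system of rational agents, and deciding whether a suitable one exists is a basic task in both algorithmic game theory and rational verification. When strategies are randomized, this task has a numerical side. A game with rational data may have only irrational equilibria~\cite{Nash51}, so an algorithm that outputs an exact equilibrium must first commit to a way of writing numbers.

Rajasekaran, Raskin and Vardi~\cite{RRV} make this choice part of the problem. They consider concurrent games with reachability goals, and ask for a memoryless equilibrium whose probabilities are combinations of radicals with $\ell$-bit rational coefficients. If the input lists a basis of the field $\QQ(r_1\ldots r_m)$, their problem is NP-complete. Over the real numbers, with no bound on bits, the Nash problem with payoff constraints is $\exists\mathbb{R}$-complete~\cite{UW11,HS20}.

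A basis can be exponentially longer than a list of generators, which suggests that fields given by generators lie between these two settings. Indeed, Section~9 of~\cite{RRV} observes that an NP upper bound for such fields could open a route to $\mathrm{NP}=\exists\mathbb{R}$, in which the generators are guessed as well. It leaves open whether the $\ell$-bit property survives such a guess, and how much accuracy radicals add for $\varepsilon$-equilibria. This paper shows that exact realizability over radicals lies above the real problem. Throughout, coefficients refer to the standard basis of simplified radicals, such as $\{1,\sqrt2,\sqrt3,\sqrt6\}$, and the lower bounds hold for every fixed $\ell\ge3$.

First, suppose that the generators are given. We prove that Nash realizability is NEXP-complete (Theorem~\ref{thm:nexp}). It is therefore not in NP, with no unproved assumption. Hardness holds for two-player constant-sum stopping games with rational transitions and no payoff constraints, over the fields $\QQ(\sqrt2,\sqrt3,\ldots,\sqrt N)$. Every game in the reduction has an equilibrium in the given field with $(\ell+1)$-bit coefficients, so all of the difficulty lies in saving one bit per coefficient.

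Second, suppose that the generators may be chosen freely. We prove that Nash realizability is undecidable, already for two players and no payoff constraints (Theorem~\ref{thm:undec}). Hence no computable function bounds the size of the generators that would have to be guessed. Both theorems extend to $\varepsilon$-equilibria with payoff constraints, for every fixed rational $\varepsilon\in(0,1)$.

Third, we identify a case in which no guess is needed. Suppose that some real memoryless profile satisfies the $\varepsilon$-equilibrium condition and the payoff constraints with slack, however little. Then there is a memoryless $\varepsilon$-equilibrium satisfying the constraints over $\QQ(\sqrt2,\ldots,\sqrt N)$, with $N$ polynomial in the input and all coefficients in $\{-1,0,1\}$ (Theorem~\ref{thm:slack}).

The three results have a common source. A single probability in a field of degree $d$ stores $d$ coefficients. The bit bound restricts all of them at once, and multiplication by a radical shifts all of them at once. A small game can therefore check a very large table.

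\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{RRV}.

\begin{definition}[Game]
A game $\GG=\langle Q,q_0,\Pi,A,\delta,(R_i)_{i\in\Pi}\rangle$ consists of finite sets $Q$, $\Pi$ and $A$ of states, players and action names, an initial state $q_0$, a transition function $\delta:Q\times A^\Pi\to\mathsf{Dist}(Q)$, and a goal $R_i\subseteq Q$ for each player.
\end{definition}

Transition probabilities are rational and written in binary. Our lower bounds use two players and explicit tables. The other results also allow the compressible tables of~\cite{RRV}.

A strategy maps histories of states to distributions on $A$. It is \emph{memoryless} if it depends only on the current state. The payoff $\rho_i(\pi)$ of Player~$i$ under a profile $\pi$ is the probability of visiting $R_i$.

\begin{definition}[Equilibria and Constraints]
A profile is an $\varepsilon$-equilibrium if no player can gain more than $\varepsilon$ by switching to another strategy, memoryless or not. A Nash equilibrium is a $0$-equilibrium. Payoff constraints are rational bounds $l_i\le\rho_i(\pi)\le u_i$.
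\end{definition}

\begin{remark}\label{rem:names}
We describe a state by listing the options of each player. Every option has one action name, except that all left-over names are copies of the first option. When a player picks a bit or an index, the first option is $0$.
\end{remark}

We now fix the number system. A \emph{radical} is a positive real $\sqrt[a]{b}$, with $a$ a positive integer and $b$ a positive rational. Let $\BB$ be the set of finite products $\prod_p p^{\gamma_p}$ over primes $p$, with rational exponents $0\le\gamma_p<1$. Every radical is a rational multiple of an element of $\BB$. By Besicovitch's theorem~\cite{Bes40}, $\BB$ is linearly independent over $\QQ$.

For $e,e'\in\BB$ we have $ee'=ne''$, where $n$ is a positive integer and $e''\in\BB$ is obtained by adding exponents modulo $1$. The operation $(e,e')\mapsto e''$ makes $\BB$ an abelian group in which every element has finite order. Radicals $r_1,\ldots,r_m$ determine a finite subgroup, and this subgroup is a basis of $\QQ(r_1\ldots r_m)$. We call it the \emph{standard basis}.

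Let $\KK$ be the span of $\BB$, which is the union of all these fields, and let $\KK_N=\QQ(\sqrt2,\ldots,\sqrt N)$. For $z\in\KK$ write $z=\sum_e z_e\,e$ and $\supp z=\{e\in\BB:z_e\ne0\}$.

\begin{observation}\label{obs:emb}
Let $\Gamma$ be a finite subgroup of $\BB$. For each character $\chi$ of $\Gamma$, the linear map $\sigma_\chi:e\mapsto\chi(e)e$ is multiplicative. These maps are therefore the $|\Gamma|$ complex embeddings of the field spanned by $\Gamma$. For $z$ in this field, orthogonality of characters gives
\begin{equation}\label{eq:parseval}
\frac1{|\Gamma|}\sum_\chi|\sigma_\chi(z)|^2=\sum_e z_e^2\,e^2 .
\end{equation}
If $z\neq0$ has integer coefficients, then it is an algebraic integer, so
\begin{equation}\label{eq:norm}
\prod_\chi|\sigma_\chi(z)|\ge1 .
\end{equation}
\end{observation}

\begin{definition}[$\ell$-bit-representable]
A rational $a/b$ in lowest terms is \emph{$\ell$-bit} if the binary lengths of $|a|$ and $b$ sum to at most $\ell$. An element of $\KK$ is $\ell$-bit if each of its coefficients is. A memoryless profile is $\ell$-bit if each of its probabilities is. An element of $\KK$ is \emph{ternary} if its coefficients lie in $\{-1,0,1\}$.
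\end{definition}

Charging a fixed number of symbols for the sign and the separator would only shift $\ell$ by a constant. As in~\cite{RRV}, the number of nonzero coefficients is not restricted.

\begin{definition}[Realizability with Given Generators]
Given a game, payoff constraints, $\ell$ in unary, and radicals $r_1,\ldots,r_m$, decide whether some memoryless $\ell$-bit profile over $\QQ(r_1\ldots r_m)$ is a Nash equilibrium and satisfies the constraints.
\end{definition}

\begin{definition}[Realizability with Free Generators]
Given a game, payoff constraints, and $\ell$ in unary, decide whether such a profile exists over some radical extension, that is, over $\KK$.
\end{definition}

The $\varepsilon$-equilibrium versions are defined in the same way, with a rational $\varepsilon$ added to the input.

\section{Prior Work}\label{sec:prior}

The closest work is~\cite{RRV}, which introduced $\ell$-bit realizability and proved NP-completeness over $\QQ$ and over radical extensions given by a basis. The problem over $\mathbb{R}$ goes back to Ummels and Wojtczak~\cite{UW11}. Hansen and S{\o}lvsten~\cite{HS20} proved it $\exists\mathbb{R}$-hard by encoding polynomial equations in equilibrium conditions. Asadi, Brice, Chatterjee and Thejaswini~\cite{ABCT25} treat a promise version for turn-based games with floating-point probabilities. For two-player zero-sum concurrent games, recent preprints place the exact value problem in $\exists\mathbb{R}\cap\text{co-}\exists\mathbb{R}$~\cite{AC26} and approximate the value in polynomial time~\cite{A26}. Theorem~\ref{thm:nexp} applies to a subclass of those games.

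For normal-form games, Bil\`o and Mavronicolas~\cite{BM14} proved that the existence of a rational equilibrium is NP-hard. Berthelsen and Hansen~\cite{BH19} showed that it is as hard as solving polynomial equations over $\QQ$, a problem whose undecidability was recently announced~\cite{OAI26}. There the field is fixed and the coefficients are unbounded. In Theorem~\ref{thm:undec} the coefficients come from a fixed finite set and the field varies, and the proof uses no form of Hilbert's tenth problem. Orzech and Rinard~\cite{OR25} give games whose equilibria cannot be written with radicals at all.

Several of our tools have known ancestors. Etessami and Yannakakis~\cite{EY08} obtain square roots as values of concurrent games; we need a different gadget because the optimal strategies must have coefficients of constant size. Removing unwanted equilibria by making them irrational is an idea from~\cite{BM14}. Writing a tiling as a polynomial, so that shifts become products, is standard in symbolic dynamics~\cite{KS15}. Steinerberger~\cite{Ste24} and Iyer~\cite{Iye24} study approximation by sums of a fixed number of square roots, using exponential sums and multiquadratic fields respectively. Section~\ref{sec:slack} combines these two methods with Perron's classical norm argument (see~\cite{Sch80}).

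\section{General Constructions and Techniques}\label{sec:constructions}

Fix $\ell\ge3$ and put $\Lambda=2^{\ell-1}-1$. A nonzero $\ell$-bit rational has absolute value between $1/\Lambda$ and $\Lambda$, and both extremes are $\ell$-bit. Applying this to each coefficient gives the test used in both lower bounds.

\begin{observation}\label{obs:test}
A rational $y$ lies in $\{-1,0,1\}$ if and only if $\Lambda y$ and $y/\Lambda$ are both $\ell$-bit. Hence $z\in\KK$ is ternary if and only if $\Lambda z$ and $z/\Lambda$ are both $\ell$-bit.
\end{observation}

We now translate systems of equations into two-player games. The bit bound applies at every state, reached or not, so the translations must control every probability that they introduce. We call $2\rho_2-1\in[-1,1]$ the \emph{score}.

\subsection{Linear Systems as Constant-Sum Games}

A two-player game is \emph{constant-sum stopping} if the two goals are distinct single absorbing states, and every transition enters one of them with positive probability. In such a game Player~2 maximizes the score and Player~1 minimizes it.

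We use Shapley's theorem~\cite{Sha53} in the following form. There is exactly one vector $v$ that equals the score at the two absorbing states and, at each other state $q$, equals the value of the matrix game with entries $\sum_{q'}\delta(q,a_1,a_2)(q')\,v(q')$. This vector lists the values of the states. A memoryless strategy that is optimal in all these matrix games is optimal from every state. Conversely, a strategy that is optimal from $q$ must begin with an optimal strategy of the matrix game at $q$. Finally, a profile is a Nash equilibrium exactly when both strategies are optimal from $q_0$.

\begin{lemma}\label{lem:gap}
If $n'<n$ are consecutive squarefree positive integers, then $\sqrt n-\sqrt{n'}<1$.
\end{lemma}

\begin{proof}
It suffices to show $n\le n'+h$ for $h=\lfloor2\sqrt{n'}\rfloor$. For $n'<9$, inspect the list $1,2,3,5,6,7,10$. Let $n'\ge9$. If $p^2$ divides one of $n'+1,\ldots,n'+h$, then $p<\sqrt{n'}+1$, and there are at most $\sqrt{n'}/2+1$ such primes. Each accounts for at most $h/p^2+1$ of these integers. Since $\sum_pp^{-2}<1/2$, fewer than $h/2+\sqrt{n'}/2+1\le h$ of them fail to be squarefree.
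\end{proof}

\begin{lemma}\label{lem:linear}
Let $N$ be given in unary. Let $h_1,\ldots,h_k$ be linear forms in $\xi_0,\ldots,\xi_r$ whose coefficients are rational combinations of numbers $\sqrt n$ with $n\le N$ squarefree. Call a probability vector $\xi$ a solution if all $h_j(\xi)=0$, and assume that a solution exists. One can construct in polynomial time a constant-sum stopping game, whose score has value $0$, such that:
\begin{enumerate}
\item[(a)] For every $\ell'\ge3$, an $\ell'$-bit solution over $\KK_N$ yields an $\ell'$-bit memoryless Nash equilibrium over $\KK_N$.
\item[(b)] Every memoryless strategy of Player~1 that is optimal from $q_0$ yields a solution whose entries $\xi_1,\ldots,\xi_r$ occur among its probabilities.
\end{enumerate}
\end{lemma}

\begin{proof}
We assign each state an intended value $v$ and check that $v$ satisfies Shapley's equations. Transitions are specified by their expectations under $v$. An expression $\lambda_0+\sum_j\lambda_jv(q_j)$ with rational $\lambda_0$, rational $\lambda_j\ge0$, and \emph{weight} $|\lambda_0|+\sum_j\lambda_j<1$ is the expectation of a stopping transition. That transition moves to $q_j$ with probability $\lambda_j$ and divides the remaining mass between the absorbing states so that they contribute $\lambda_0$.

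\emph{Square roots.} For squarefree $n\le N$ and $\sigma=\pm1$, create a state $s_n^\sigma$ with intended value $\sigma4^{-n}\sqrt n$. The state $s_1^\sigma$ has a single transition, with expectation $\sigma/4$. For $n>1$, let $n'$ be the preceding squarefree integer. At $s_n^\sigma$, Player~1 picks a row $b\in\{0,1\}$ and Player~2 picks a column of
\[
\sigma4^{-n}
\begin{pmatrix}
\sqrt{n'} & \tfrac12\bigl(\sqrt n+\sqrt{n'}+n-n'\bigr)\\[3pt]
\sqrt{n'}+1 & \tfrac12\bigl(1+n-n'\bigr)
\end{pmatrix}.
\]
Terms in $\sqrt n$ are realized by returning to $s_n^\sigma$, and terms in $\sqrt{n'}$ by moving to $s_{n'}^\sigma$. Each entry has weight at most $\frac12+\frac14+n4^{-n}<1$.

Put $w=\sqrt n-\sqrt{n'}$, which lies in $(0,1)$ by Lemma~\ref{lem:gap}. Suppose that Player~1 picks $b=1$ with probability $x$. Apart from the factor $\sigma4^{-n}$, the two columns give
\[
\sqrt n+(x-w)\qquad\text{and}\qquad \sqrt n-\tfrac12\bigl(\sqrt n+\sqrt{n'}-1\bigr)(x-w),
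\]
where we used $w(\sqrt n+\sqrt{n'})=n-n'$. The slopes have opposite signs. So for either $\sigma$, the choice $x=w$ is optimal and the matrix game has the intended value. The probabilities $w$ and $1-w$ have coefficients in $\{-1,0,1,2\}$, and so are $3$-bit.

\emph{The initial state.} At $q_0$, Player~1 picks $a\in\{0,\ldots,r\}$ and Player~2 picks one of the forms $0,\pm h_1,\ldots,\pm h_k$. The entry is $\kappa$ times the coefficient of $\xi_a$ in the chosen form. Since $\pm\sqrt n=4^nv(s_n^\pm)$, a rational $\kappa>0$ of polynomial length makes all weights less than $1$. The entries of the zero form lead directly to the absorbing states.

Against $\xi$, the best column gives $\kappa\max_j|h_j(\xi)|$. This matrix game therefore has value $0$, and the optimal strategies of Player~1 are exactly the solutions. Shapley's theorem shows that all intended values are correct. Part (b) follows, using Remark~\ref{rem:names}. For (a), Player~1 uses $\xi$ at $q_0$ and $w$ at each $s_n^\sigma$, and Player~2 uses any pure memoryless strategy that picks the zero form. Both strategies are optimal from $q_0$.
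\end{proof}

\subsection{Polynomial Systems as Two-Player Games}

\begin{lemma}\label{lem:poly}
Given polynomials $f_1,\ldots,f_k\in\QQ[x_1,\ldots,x_n]$, call a common zero in $[0,1]^n$ a solution. One can construct a two-player game such that:
\begin{enumerate}
\item[(a)] Every solution $x$ yields a memoryless Nash equilibrium whose probabilities are among $0$, $1$, $x_i$ and $1-x_i$.
\item[(b)] Every memoryless Nash equilibrium over $\KK$ yields a solution whose entries occur among its probabilities.
\end{enumerate}
For each rational $\varepsilon\in(0,1)$, one can also construct a two-player game with payoff constraints such that (a) and (b) hold for the $\varepsilon$-equilibria that satisfy the constraints.
\end{lemma}

\begin{proof}
There are four absorbing states, one for each set of winners. A transition can thus end the play with any rational pair of expected payoffs in $[0,1]^2$.

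\emph{Tests.} In this part of the game Player~1 always receives $0$, so we specify only scores. At the \emph{variable state} $u_i^\sigma$, where $\sigma=\pm1$, Player~1 picks a bit $b$ and the play ends with score $\sigma b$. Let $x_i$ and $x_i'$ be his probabilities of $b=1$ at $u_i^+$ and $u_i^-$. The test $L_i$ moves to one of these two states uniformly at random. Its score is $(x_i-x_i')/2$.

For each monomial $\mu$ up to the largest degree of the $f_j$, create states $t_\mu^\sigma$. The state $t_1^\sigma$ ends the play with score $\sigma$. For $\mu\ne1$, fix a factorization $\mu=x_i\mu'$. At $t_\mu^\sigma$, Player~1 picks a bit $b$ and Player~2 picks a sign $\tau$. Then each of the following happens with probability $1/3$:
\begin{itemize}
\item the play moves to $t_{\mu'}^\sigma$ if $b=1$, and ends with score $0$ if $b=0$;
\item the play ends with score $\tau b$;
\item the play moves to $u_i^{-\tau}$.
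\end{itemize}
Fix a memoryless strategy of Player~1 with $x'=x$. Let $y$ be its probability of $b=1$ at $t_\mu^\sigma$, and let $V_\mu^\sigma$ be the best score that Player~2 can obtain from there. Since $|V_{\mu'}^\sigma|\le1$,
\[
V_\mu^\sigma=\tfrac13\bigl(yV_{\mu'}^\sigma+|y-x_i|\bigr)\ \ge\ \tfrac13x_iV_{\mu'}^\sigma .
\]
By induction $V_\mu^\sigma\ge\sigma3^{-\deg\mu}\mu(x)$. Equality holds if Player~1 is \emph{faithful}, meaning that $y=x_i$ at each such state.

For each $f=\sum_\mu c_\mu\mu$ among $\pm f_1,\ldots,\pm f_k$, the test $T_f$ moves to $t_\mu^{\operatorname{sign}c_\mu}$ with probability $\kappa|c_\mu|3^{\deg\mu}$, for a small rational $\kappa>0$. With the remaining probability it ends with score $0$. When $x'=x$, the best score in $T_f$ is at least $\kappa f(x)$, with equality if Player~1 is faithful. We obtain two facts.
\begin{enumerate}
\item[(i)] If $x'=x$ and no test allows a positive score, then $x$ is a solution.
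\item[(ii)] If $x'=x$ is a solution and Player~1 is faithful, then the best score in every test is $0$.
\end{enumerate}

\emph{Traps.} For each player $i$, with opponent $j$, we build a \emph{trap for $i$}. In its first state, $j$ either stops, which pays $1/2$ to $i$ and $0$ to $j$, or moves to a state $d_i$. At $d_i$ each player picks a number in $\{1,2,3\}$. If the numbers differ, $i$ receives $1$ and $j$ receives $0$. If both pick $1$, $2$ or $3$, the state repeats with probability $0$, $1/2$ or $1/3$ respectively; otherwise $i$ receives $1/2$ and $j$ receives $1$. Thus $i$ always receives at least $1/2$ in this trap.

From $d_i$ we have $\rho_i=1-\rho_j/2$, so Shapley's theorem applies. The value $v$ for $j$ is the value of the diagonal matrix game with entries $(c_1,c_2,c_3)=(1,\frac{1+v}2,\frac{2+v}3)$. So $v>0$, and the only optimal strategy of $j$ in that matrix game picks $a$ with probability $v/c_a$. These probabilities sum to $1$, which gives
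\[
v^3+7v^2+6v-2=0 .
\]
This cubic has no rational root. Its values at $-7,-2,0,1$ alternate in sign, so it has three real roots. By the classical \emph{casus irreducibilis}, no root of such a cubic is expressible by real radicals. Hence $v\notin\KK$.

As the goals consist of absorbing states, a memoryless Nash equilibrium is also a Nash equilibrium from every state that it reaches with positive probability. If it reaches the trap for $i$, then it reaches $d_i$, because $j$ can secure $v>0$ there. At $d_i$, Player~$j$ must pick $1$ with probability $v$. So no memoryless Nash equilibrium over $\KK$ enters a trap.

\emph{The Nash game.} The initial state moves uniformly to one of the states $g_0,\ldots,g_n$. At $g_i$ with $i\ge1$, Player~2 chooses between $L_i$ and the trap for Player~2. At $g_0$, Player~1 chooses between a state $g$ and the trap for Player~1. At $g$, Player~2 either \emph{accepts}, which pays $1/2$ to both players, or picks any test $L_i$ or $T_f$.

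For (a), Player~1 is faithful to $x'=x$, nobody enters a trap, the opponent stops in each trap, and Player~2 accepts. All remaining choices are pure. Whatever Player~1 does, he receives $1/2$ after $g_0$ and $0$ after the other $g_i$. By (ii), Player~2 cannot improve on her score of $0$.

For (b), recall that no trap is entered. At $g_i$, Player~2 declines a payoff of at least $1/2$, so $x_i\ge x_i'$. At $g_0$, Player~1 also declines at least $1/2$. Tests pay him nothing, so Player~2 accepts with probability $1$. Therefore no test allows a positive score. The tests $L_i$ give $x'=x$, and (i) shows that $x$ is a solution. By Remark~\ref{rem:names}, each $x_i$ is the probability of a single action.

\emph{The $\varepsilon$-game.} Here no traps are needed. At the initial state Player~2 accepts or picks a test. Accepting leads to a new state, which is the only goal of Player~1. From there, Player~2 loses with probability $\varepsilon$, and otherwise the play moves to a uniformly random variable state. Picking a test makes her win with probability $\varepsilon$, and otherwise starts the test. The constraints are $\rho_1=1$ and $\rho_2=(1-\varepsilon)/2$.

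These constraints hold exactly when she accepts with probability $1$ and $\sum_i(x_i-x_i')=0$. Deviating to a test with score $s$ then gains her $\varepsilon+(1-\varepsilon)s/2$. So a profile satisfying the constraints is an $\varepsilon$-equilibrium exactly when no test allows a positive score. In that case $x_i\le x_i'$ for all $i$, and hence $x'=x$. Facts (i) and (ii) finish the proof.
\end{proof}

\section{$\ell$-bit-representable in $\QQ(r_1\ldots r_m)$ with Given Generators}\label{sec:given}

The upper bound is the guess-and-verify algorithm of~\cite{RRV}, run on an exponentially long basis.

\begin{lemma}\label{lem:upper}
Nash and $\varepsilon$-equilibrium realizability with given generators belong to NEXP.
\end{lemma}

\begin{proof}
The degree $d$ of the field is at most exponential in the input length. In exponential time we factor the radicands, list the standard basis and its multiplication table, and guess a profile. Against a memoryless profile, each player has a pure memoryless best reply~\cite{Put94}. We enumerate all pure memoryless deviations. Every payoff to be computed is a hitting probability in a Markov chain, and its coefficients solve a rational linear system of dimension at most $|Q|d$.

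It remains to find the signs of field elements $z$ of exponential size. Clear denominators, and test $z=0$ on the coefficients. If $z\neq0$, then~\eqref{eq:norm} gives $|z|\ge(\sum_e|z_e|e)^{-(d-1)}$. So exponentially many bits of $z$ determine its sign.
\end{proof}

For the lower bound we use \emph{oracle satisfiability}, which is NEXP-complete~\cite{BFL91}. The input is a Boolean formula $\varphi(z,b_1,b_2,b_3,a_1,a_2,a_3)$, where $z$ is a block of variables, each $b_j$ is a block of $s$ variables, and each $a_j$ is a single variable. The question is whether some $F:\{0,1\}^s\to\{0,1\}$ makes $\varphi(z,b_1,b_2,b_3,F(b_1),F(b_2),F(b_3))$ true for all $z,b_1,b_2,b_3$.

Write $v=(z,b_1,b_2,b_3)\in\{0,1\}^m$. Let $\Phi(v,a_1,a_2,a_3)$ be a circuit of AND and NOT gates for
\[
\varphi\ \wedge\ (b_1=b_2\to a_1=a_2)\ \wedge\ (b_1=b_3\to a_1=a_3).
\]
The instance is positive exactly when there are functions $F_1,F_2,F_3:\{0,1\}^m\to\{0,1\}$, with $F_j$ depending only on the block $b_j$, that make $\Phi(v,F_1(v),F_2(v),F_3(v))$ true for all $v$. We store the whole truth table of each gate in one field element.

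\subsection{Truth Tables as Field Elements}

Let $p_i,q_i,q_i'$ for $1\le i\le m$ be distinct primes with $q_i>q_i'$, to be chosen below. Put
\[
e_v=\prod_{i:\,v_i=1}\sqrt{p_i},\qquad W=\prod_i\bigl(\sqrt{q_i}-\sqrt{q_i'}\bigr),\qquad f_i=(1+\sqrt{p_i})\bigl(\sqrt{q_i}-\sqrt{q_i'}\bigr).
\]
The \emph{code} of a function $G:\{0,1\}^m\to\{0,1\}$ is $W\sum_vG(v)e_v$. It is ternary and nonnegative. The factor $W$ serves only to make it small. For $X\in\KK$, let $X[v]$ be the coefficient of $X$ at $e_v\sqrt{q_1\cdots q_m}$. If $X$ is the code of $G$, then $X[v]=G(v)$.

We write down a system of linear equations.
\begin{enumerate}
\item[(1)] Unknowns $U_1,\ldots,U_m$ satisfy $U_1=f_1$ and $U_i=f_iU_{i-1}$. Thus $U:=U_m$ is the code of the constant $1$.
\item[(2)] All further unknowns come in pairs $X,\overline X$ with $X+\overline X=U$. We call them \emph{Boolean}.
\item[(3)] Boolean unknowns $M_1,\ldots,M_m$ satisfy $(1+\sqrt{p_i})M_i=\sqrt{p_i}\,U$. Thus $M_i$ is the code of $v\mapsto v_i$.
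\item[(4)] Whenever we write $X\wedge Y$, we introduce Boolean unknowns $S$ and $C$ with $X+Y=S+2C$, and we mean $C$.
\item[(5)] There are Boolean unknowns $A_1,A_2,A_3$. For each coordinate $i$ outside the block $b_j$, we require
\[
A_j\wedge M_i=\sqrt{p_i}\,\bigl(A_j\wedge\overline{M_i}\bigr).
\]
\item[(6)] Evaluate $\Phi$ gate by gate on $M_1,\ldots,M_m,A_1,A_2,A_3$, using (2) for NOT and (4) for AND. Call the output $O$. We require $O+2Z=U$, with $Z$ a new Boolean unknown.
\end{enumerate}

\begin{lemma}\label{lem:tables}
If the system has a solution in $\KK$ with $X[v]\in\{-1,0,1\}$ for all unknowns $X$ and all $v$, then the instance is positive. If the instance is positive, there is a solution in which every Boolean unknown is a code. In every case, there is a solution in which every Boolean unknown is an average of two codes.
\end{lemma}

\begin{proof}
Take a solution as in the first claim. Since $U[v]=1$, equation (2) forces $X[v]\in\{0,1\}$ for every Boolean unknown. Equation (4) then forces $C[v]=X[v]\,Y[v]$. Let $v_i=1$, and let $v'$ be $v$ with that bit cleared. Then $(\sqrt{p_i}X)[v]=X[v']$ for every $X$, so (5) gives $A_j[v]=A_j[v']$. Hence $F_j(v):=A_j[v]$ depends only on $b_j$. Finally, $O[v]+2Z[v]=1$ forces $O[v]=1$. So the instance is positive.

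Conversely, take any functions $F_j$ depending only on $b_j$. Assign to each $A_j$, $M_i$ and $C$ the code of the corresponding function, and to each $S$ the code of the corresponding exclusive or. Put $Z=(U-O)/2$, and define all complements by (2). All equations hold. Both $Z$ and $\overline Z=(U+O)/2$ are averages of two codes. If the $F_j$ witness a positive instance, then $Z=0$ and $\overline Z=U$ are codes.
\end{proof}

\subsection{Field Elements as Probabilities}

Let $n$ be the number of unknowns. It is polynomial and does not depend on the choice of primes. Give each unknown $X$ two further primes $t_X$ and $t_X'$, its \emph{tags}. Take the $p_i$ and the tags to be the first $m+2n$ primes. Let $P$ be the largest of them, and put $\eta=1/(4n\Lambda P)$.

We choose $q_i,q_i'\in(P,Y]$ with $\sqrt{q_i}-\sqrt{q_i'}\le\eta$. To do so, split $[0,\sqrt Y]$ into $\lceil\sqrt Y/\eta\rceil$ intervals of length at most $\eta$. While the unused primes outnumber the intervals, two of them have their square roots in one interval. There are $\Omega(Y/\log Y)$ primes up to $Y$, and $\ell$ is fixed. So a polynomially large $Y$ supplies $m$ disjoint pairs, which exhaustive search finds in polynomial time.

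Introduce variables $\xi_0$, $\xi_X$ and $\xi_X'$, related to the unknowns by
\begin{equation}\label{eq:xi}
\xi_X=\Lambda\sqrt{t_X}\,X,\qquad \xi_X'=\frac{\sqrt{t_X'}}{\Lambda}\,X,\qquad \xi_0=1-\sum_X(\xi_X+\xi_X').
\end{equation}
Substitute $X=\sqrt{t_X}\,\xi_X/(\Lambda t_X)$ into (1)--(6) and into the second equation of~\eqref{eq:xi}. Multiply the only constant term, $f_1$, by the sum of all the variables. The result is a list of linear forms. Their coefficients involve square roots of products of at most three distinct primes, so they have the shape required by Lemma~\ref{lem:linear} for $N=Y^3$.

Consider the solutions provided by Lemma~\ref{lem:tables}. We have $0<f_i\le2\sqrt P\eta<1$, and every code lies in $[0,U]$. So every unknown lies in $[0,2\sqrt P\eta]$, and every $\xi_X$ and $\xi_X'$ lies in $[0,1/(2n)]$. Thus $\xi$ is a probability vector, and Lemma~\ref{lem:linear} applies. Let $\GG_\varphi$ be the resulting game.

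In these solutions, the tags make the supports of the numbers $\xi_X,\xi_X'$ pairwise disjoint, and none of the supports contains $1$. So $\xi_0$ is $\ell$-bit, or $(\ell+1)$-bit, whenever all the other entries are.

If the instance is positive, all unknowns can be taken ternary. Then $\xi$ is $\ell$-bit, and $\GG_\varphi$ has an $\ell$-bit memoryless Nash equilibrium over $\KK_N$. For an arbitrary instance, the coefficients of the unknowns can be taken in $\{0,\pm\frac12,\pm1\}$, which gives an $(\ell+1)$-bit equilibrium.

Conversely, suppose that Player~1 has an $\ell$-bit memoryless strategy that is optimal from $q_0$, as he does in any $\ell$-bit memoryless Nash equilibrium. Lemma~\ref{lem:linear}(b) gives a solution in which all $\xi_X$ and $\xi_X'$ are $\ell$-bit. The tags differ from the $p_i$ and $q_i$, so $\Lambda X[v]$ is a coefficient of $\xi_X$ and $X[v]/\Lambda$ is a coefficient of $\xi_X'$. Observation~\ref{obs:test} gives $X[v]\in\{-1,0,1\}$. By Lemma~\ref{lem:tables}, the instance is positive.

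For $\varepsilon$-equilibria, add a new initial state at which Player~2 has two options. The first ends the play, and she wins with probability $(1-\varepsilon)/2$. The second makes her win with probability $\varepsilon$ and otherwise starts $\GG_\varphi$. Impose the constraint $\rho_2=(1-\varepsilon)/2$. In an $\varepsilon$-equilibrium satisfying it, her best reply in $\GG_\varphi$ wins with probability at most $1/2$, so Player~1 is optimal in $\GG_\varphi$. Conversely, an optimal strategy of Player~1 and the first option of Player~2 form such an $\varepsilon$-equilibrium. Together with Lemma~\ref{lem:upper}, this proves the following.

\begin{theorem}\label{thm:nexp}
For every fixed $\ell\ge3$, Nash realizability with given generators is NEXP-complete. Hardness holds for two-player constant-sum stopping games without payoff constraints, with the generators $\sqrt p$ for all primes $p\le N$, and under the promise that an $(\ell+1)$-bit memoryless Nash equilibrium exists in that field. For every fixed $\ell\ge3$ and rational $\varepsilon\in(0,1)$, the $\varepsilon$-equilibrium problem with payoff constraints is NEXP-complete for the same classes of games and fields.
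\end{theorem}

\section{The Setting with Free Generators}\label{sec:free}

We reduce from the \emph{finite tiling problem}. The input is a finite set of square tiles with colored edges. It contains a \emph{blank} tile, all of whose edges have the blank color. A tiling of $\mathbb{Z}^2$ is valid if adjacent edges have equal colors. The question is whether some valid tiling has at least one, but only finitely many, non-blank tiles. Kari~\cite{Kar94} proved this undecidable by a reduction from the halting problem.

Two radicals chosen by the equilibrium will act as the horizontal and vertical shifts. The difficulty is to force an unknown to be a single radical, when neither its index nor the primes in the field are bounded. The next lemma does this.

\begin{lemma}\label{lem:monomial}
If $\theta\in\KK$ is positive and both $\theta$ and $\theta^2$ are ternary, then $\theta\in\BB$.
\end{lemma}

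\begin{proof}
Let $S=\supp\theta$. For $e\in S$ write $e^2=n_e\hat e$, with $n_e$ a positive integer and $\hat e\in\BB$. The cross terms of $\theta^2$ contribute even integers to its coefficients. So each coefficient outside $\{\hat e:e\in S\}$ is even, and hence zero.

Average over the characters of the subgroup generated by $S$. Equation~\eqref{eq:parseval} and the Cauchy--Schwarz inequality give
\[
\Bigl(\sum_{e\in S}e^2\Bigr)^2
=\bigl(\mathbb{E}_\chi|\sigma_\chi(\theta)|^2\bigr)^2
\le\mathbb{E}_\chi|\sigma_\chi(\theta^2)|^2
\le\sum_{e\in S}\hat e^{\,2}
\le\sum_{e\in S}e^4 .
\]
This is impossible if $|S|\ge2$. Since $\theta>0$, it is a basis element.
\end{proof}

\subsection{The Polynomial System}

All variables range over $[0,1]$. For an expression $E$, the condition $\Tern(E)$ introduces variables $y,y'$ and the equations $y^2=\Lambda^2E^2$ and $y=\Lambda^2y'$. Thus $y=\Lambda|E|$ and $y'=|E|/\Lambda$. If both are $\ell$-bit, then $E$ is ternary by Observation~\ref{obs:test}.

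For the converse, call $E$ \emph{admissible} if it is ternary, $1\notin\supp E$, and $|E|\le1/\Lambda$. In that case $y$, $y'$, $1-y$ and $1-y'$ are all $\ell$-bit numbers in $[0,1]$.

Fix an integer $k\ge3$ so large that $3^{2/k}-1$ and $3-3^{1-1/k}$ are both below $1/\Lambda$. The system is as follows.
\begin{enumerate}
\item[(1)] For $p\in\{2,3\}$, let each of $c_p$ and $\theta_p$ denote $1$ plus a new variable. Require $c_p^k=p$, and require $\Tern$ of
\[
c_p-\theta_p,\qquad c_p^2-\theta_p,\qquad c_p-\theta_p^2,\qquad c_p^2-\theta_p^2,\qquad p/\theta_p-c_p^{k-1}.
\]
Since $\theta_p\ge1$, the denominator can be cleared. Put $\alpha=\theta_2^2$, $\beta=\theta_3$ and $W=c_2c_3(\theta_2-1)$.
\item[(2)] For each non-blank tile $\tau$ there is a variable $X_\tau$. Require $\Tern(X_\tau)$. For $\tau\ne\tau'$, require $\Tern(X_\tau+X_{\tau'})$ and $\Tern(X_\tau-X_{\tau'})$.
\item[(3)] Require $\Tern\bigl(\sum_\tau X_\tau-2W\bigr)$.
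\item[(4)] For each non-blank color $\gamma$, require
\[
\alpha\sum_{\mathrm{east}(\tau)=\gamma}X_\tau=\sum_{\mathrm{west}(\tau)=\gamma}X_\tau,
\qquad\qquad
\beta\sum_{\mathrm{north}(\tau)=\gamma}X_\tau=\sum_{\mathrm{south}(\tau)=\gamma}X_\tau .
\]
\end{enumerate}

\begin{lemma}\label{lem:tilecomplete}
If the tiling instance is positive, then for some $D$ the system has a solution in $\QQ(\sqrt[D]2,\sqrt[D]3)$ in which $x$ and $1-x$ are $\ell$-bit for every variable $x$.
\end{lemma}

\begin{proof}
Translate the tiling so that the origin is not blank. Let $D$ be a large multiple of $k$. Put $c_p=p^{1/k}$, $\theta_p=p^{1/D}$, and
\[
X_\tau=W\sum_{(i,j)\text{ carries }\tau}\alpha^i\beta^j .
\]
The equations in (4) hold because the tiling is valid.

The variables $c_p-1$ and $\theta_p-1$ and their complements are $3$-bit. Each expression tested in (1) is a difference of two distinct basis elements other than $1$. By the choice of $k$, it is admissible.

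The cell $(i,j)$ contributes
\[
W\alpha^i\beta^j=\bigl(2^{1/k+(2i+1)/D}-2^{1/k+2i/D}\bigr)\,3^{1/k+j/D}.
\]
Only finitely many cells occur, so for large $D$ all these exponents lie in $(0,1)$. The terms are then distinct basis elements other than $1$. Hence the expressions tested in (2) are ternary. So is the one in (3), where subtracting $2W$ reverses the sign of the origin's contribution. As $D\to\infty$ we have $W\to0$ and $\alpha,\beta\to1$, so all of them are eventually admissible. In particular, each $X_\tau$ and $1-X_\tau$ is an $\ell$-bit number in $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:tilesound}
If the system has a solution in which every variable is an $\ell$-bit element of $\KK$, then the tiling instance is positive.
\end{lemma}

\begin{proof}
Every tested expression is ternary. The numbers $c_p=p^{1/k}$ and $c_p^2$ are distinct basis elements. So each coefficient of $-\theta_p$ is a coefficient of $c_p-\theta_p$ or of $c_p^2-\theta_p$, and $\theta_p$ is ternary. Likewise $\theta_p^2$ is ternary. By Lemma~\ref{lem:monomial}, $\theta_p\in\BB$.

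The last test in (1) shows that $p/\theta_p$ has integer coefficients, so it is an algebraic integer. Some power of it is rational, and hence an integer. Therefore no prime other than $p$ occurs in $\theta_p$. Also $\theta_p\ne1$, because $p-c_p^{k-1}$ is not ternary. So $\alpha$ and $\beta$ are powers of $2$ and $3$ respectively, with positive rational exponents. In particular, the numbers $\alpha^i\beta^j$ for $(i,j)\in\mathbb{Z}^2$ are pairwise distinct.

By (2), the supports of the $X_\tau$ are pairwise disjoint: a common element would give a coefficient $\pm2$ in a sum or a difference. The number $W$ is nonzero and has integer coefficients, so $-2W$ is not ternary. By (3), some $X_\tau$ is therefore nonzero. Choose $e_0$ in its support.

Place the tile $\tau$ at $(i,j)$ if the real number $e_0\alpha^i\beta^j$ belongs to $\supp X_\tau$. Place the blank tile at all other cells. The origin is not blank. Only finitely many cells are non-blank, because the supports are finite.

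It remains to check validity. Write the first equation in (4) as $\alpha E=E'$. Both $E$ and $E'$ are ternary, and their supports are the unions of the supports of their summands. For $e\in\supp E$ we have $\alpha e=ne'$, with $n$ a positive integer and $e'\in\BB$. Distinct $e$ give distinct $e'$, so the coefficient of $e'$ in $E'$ is $\pm n$. Hence $n=1$, and $\supp E'=\alpha\cdot\supp E$ as sets of real numbers.

It follows that the cell $(i,j)$ has east color $\gamma$ exactly when the cell $(i+1,j)$ has west color $\gamma$. This holds for every non-blank color, and so also for the blank one. The vertical direction is identical.
\end{proof}

Now apply Lemma~\ref{lem:poly} to the system. Part (a) and Lemma~\ref{lem:tilecomplete} turn a finite tiling into an $\ell$-bit equilibrium. Part (b) and Lemma~\ref{lem:tilesound} give the converse. Positive instances of realizability are recursively enumerable, since we can run the algorithm of Lemma~\ref{lem:upper} on all finite lists of generators.

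\begin{theorem}\label{thm:undec}
For every fixed $\ell\ge3$, Nash realizability with free generators is complete for the recursively enumerable sets, and hence undecidable. This holds for two-player games without payoff constraints. With payoff constraints, the same is true of two-player $\varepsilon$-equilibrium realizability, for every fixed rational $\varepsilon\in(0,1)$.
\end{theorem}

\section{$\varepsilon$-Equilibria with Slack}\label{sec:slack}

Both lower bounds rely on exact equalities. We now show that the coefficient bound costs nothing once there is slack. The main step is that ternary numbers are extremely dense.

\begin{lemma}\label{lem:dense}
For $m\ge2$, every $y\in[0,1]$ is within $2^{-2^m}$ of a ternary number in the field generated by the square roots of the first $O(m\log m)$ primes.
\end{lemma}

\begin{proof}
We may assume that $m$ is large. Put $a=m+3$, $d=2^a$ and $\omega=2^{-d/8}=2^{-2^m}$. Let $P$ be the product of the first $a$ primes, and let $\Gamma$ consist of the square roots of the $d$ divisors of $P$. Put $\eta=(2dP)^{-2}$. Write $\|x\|$ for the distance from $x$ to the nearest integer. We first claim that
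\begin{equation}\label{eq:perron}
\max_{e\in\Gamma}\|te\|\ge\eta\qquad\text{for all real $t$ with }1\le t\le2^{d-1}.
\end{equation}
Let $\zeta$ be the maximum, let $n_e$ be an integer nearest to $te$, and put $z=\sum_{e\in\Gamma}n_e/e$. Each $n_e/e$ is within $\zeta\le1/2$ of $t$. So $0<z\le2dt$. For a nontrivial character $\chi$ we have $\sum_e\chi(e)=0$, and so $|\sigma_\chi(z)|\le d\zeta$. The number $Pz$ has integer coefficients. By~\eqref{eq:norm},
\[
1\le(2dPt)(dP\zeta)^{d-1}\le(4d^2P^2\zeta)^{d-1},
\]
which proves~\eqref{eq:perron}.

Let $b$ be the least integer with $4\eta^2(2^b-1)\ge d$. Since $\log P=O(a\log a)$, we have $b=O(m\log m)$. Let $G$ consist of the square roots of the $2^b-1$ nonempty products of the next $b$ primes. Put $B=\{ge:g\in G,\ e\in\Gamma\}\subseteq\BB$ and $H=\sum_{u\in B}u$. Since $\log H$ is polynomial in $m$ and $m$ is large, every $g\in G$ satisfies $8\le g\le H\le2^{d/8}$.

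Consider the random ternary number $S=\sum_{u\in B}s_uu$. The $s_u$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Its characteristic function is
\[
\psi(t)=\mathbb{E}\exp(2\pi\mathrm{i}tS)=\prod_{u\in B}\cos^2(\pi tu)\ \ge0 .
\]
For $1/8\le|t|\le2^{d/2}$, apply~\eqref{eq:perron} to $|t|g$ for each $g\in G$. Since $\cos^2(\pi x)\le\exp(-4\|x\|^2)$, we get $\psi(t)\le\exp(-4\eta^2|G|)\le2^{-d}$.

The function $f(x)=\max(0,1-|x|/\omega)$ has Fourier transform $\hat f(t)=\omega\bigl(\frac{\sin\pi\omega t}{\pi\omega t}\bigr)^2\ge0$, whose integral is $1$. By Fourier inversion,
\[
\mathbb{E}f(S-y)=\int_{\mathbb{R}}\hat f(t)\,\psi(t)\cos(2\pi ty)\,dt .
\]
We split the integral into three ranges.
\begin{itemize}
\item For $|t|\le1/8$ the integrand is nonnegative. For $|t|\le1/(8H)$ we have $\psi(t)\ge1-\pi^2/64$, $\hat f(t)\ge0.9\,\omega$ and $\cos(2\pi ty)\ge0.7$, so the integrand is at least $\omega/2$. This range contributes at least $\omega/(8H)\ge2^{-d/4-3}$.
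\item The range $1/8\le|t|\le2^{d/2}$ contributes at most $2^{-d}$ in absolute value.
\item For $|t|>2^{d/2}$, use $\hat f(t)\le1/(\pi^2\omega t^2)$. This range contributes at most $2^{-3d/8}$ in absolute value.
\end{itemize}
For large $d$ the total is positive. So $|S-y|<\omega$ with positive probability.
\end{proof}

The number of generators is optimal up to the logarithmic factor. A field generated by $g$ square roots has at most $3^{2^g}$ ternary elements, so this accuracy requires $g\ge m-O(1)$.

Say that a profile meets the requirements \emph{with slack} if it is an $\varepsilon'$-equilibrium for some $\varepsilon'<\varepsilon$, and it strictly satisfies every payoff bound other than the trivial bounds $l_i=0$ and $u_i=1$.

\begin{theorem}\label{thm:slack}
There is a polynomial $N(\cdot)$ with the following property. Let a game with any number of players, payoff constraints and a rational $\varepsilon>0$ have total length $L$. If some memoryless profile with real probabilities meets the requirements with slack, then there is a memoryless $\varepsilon$-equilibrium that satisfies the constraints and whose probabilities are ternary elements of $\KK_{N(L)}$.
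\end{theorem}

\begin{proof}
Fix the supports of the given profile. For each player and state, introduce a variable for every action in the support but one. The remaining action receives the remaining probability. Call the variables $y_1,\ldots,y_k$. If $k=0$, the given profile is pure and we are done.

All profiles with these supports induce Markov chains with the same graph. The same holds after any fixed pure memoryless deviation. For each such chain and each player, restrict the transition matrix to the states outside the goal that can reach the goal, obtaining a matrix $M$. By Cramer's rule, the payoff is a polynomial in $y$ divided by $\det(I-M)>0$. Both polynomials have degree and coefficient length polynomial in $L$.

Pure memoryless best replies exist. So having the fixed supports and meeting the requirements with slack is a finite conjunction of strict inequalities $P_j(y)>0$. Here the $P_j$ are integer polynomials of degree at most $\Delta$ and coefficient length at most $\lambda$, where $\Delta\ge2$ and $\lambda$ are polynomial in $L$.

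A nonempty set of this form contains a rational point $y^*$ of length $\lambda\Delta^{O(k)}$~\cite[Theorem~4.1.2]{BPR96}. Hence $P_j(y^*)\ge2^{-2^{\mathrm{poly}(L)}}$ for all $j$. On $[-1,2]^k$, the gradients of the $P_j$ have norm at most $2^{\mathrm{poly}(L)}$. So the inequalities hold on a box of radius $2^{-2^{\mathrm{poly}(L)}}$ around $y^*$.

Let $m$ be a sufficiently large polynomial in $L$, and let $t_1,\ldots,t_k$ be the first primes not used in Lemma~\ref{lem:dense}. That lemma gives ternary numbers $z_i$ within $2^{-2^m}$ of $y_i^*/\sqrt{t_i}$. The point with coordinates $\sqrt{t_i}\,z_i$ lies in the box. These coordinates are ternary, their supports are pairwise disjoint, and no support contains $1$. So the remaining probabilities are ternary as well. All primes used are bounded by a polynomial in $L$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The route to $\mathrm{NP}=\exists\mathbb{R}$ considered in~\cite{RRV} has two steps: guess the generators, then solve the $\ell$-bit problem in their field. Theorem~\ref{thm:nexp} rules out an NP algorithm for the second step, by the nondeterministic time hierarchy theorem. That problem is not even in $\exists\mathbb{R}$ unless $\mathrm{PSPACE}=\mathrm{NEXP}$. Theorem~\ref{thm:undec} rules out any computable bound for the first step, since such a bound and Lemma~\ref{lem:upper} would give a decision procedure. This holds although two generators suffice in every positive instance of the reduction.

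Theorem~\ref{thm:slack} confirms the expectation in~\cite{RRV} that radicals are useful for $\varepsilon$-equilibria, and Lemma~\ref{lem:dense} measures the gain. With coefficients of constant size, $O(m\log m)$ generators provide $2^m$ bits of accuracy. This is an existence statement. The resulting probabilities may have exponentially many terms, so it does not give an efficient algorithm.

The lower bounds have three limits. They concern the standard basis. They bound each coefficient, as in~\cite{RRV}, and do not apply when the total length of an expression is bounded instead. Finally, their $\varepsilon$-equilibrium versions use payoff constraints that are equalities.

\section{Conclusion}\label{sec:conc}

For every fixed $\ell\ge3$, with coefficients in the standard basis, memoryless Nash realizability is NEXP-complete when the generators are given and undecidable when they are free. Two players suffice in both cases. Without payoff constraints this is the smallest possible number, since a single player always has a pure memoryless optimal strategy. For $\varepsilon$-equilibria with slack, polynomially many square roots as generators and coefficients in $\{-1,0,1\}$ are as expressive as the real numbers.

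Two questions remain. The undecidability proof uses roots of unbounded index, and we do not know whether the problem is decidable when only square roots may be guessed. We also do not know whether the existence of a memoryless Nash equilibrium over $\KK$ is decidable when the coefficients are unbounded.

\end{document}
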